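\documentclass{svjour3}
\smartqed
\usepackage{amsmath,amssymb,mathrsfs}
\newtheorem{assumption}{Assumption}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\SO}{\mathrm{SO}(3)}
\newcommand{\SE}{\mathrm{SE}(3)}
\newcommand{\T}{^{\top}}
\newcommand{\vex}{\operatorname{vex}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Discrete-time Lagrange-d'Alembert Pose Estimation: among Isotropic Analytic Corrections, only Cayley's is Almost Globally Stable under Arbitrarily Weak Dissipation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Uniqueness of the Cayley pose estimator}
\institute{}
\maketitle

\begin{abstract}
We determine which estimators in a class of discrete-time Lagrange-d'Alembert pose estimators remain almost globally stable however weak the dissipation is. The class has Wahba's cost and a beacon centroid term as potential energy, a scalar inertia, and linear Rayleigh dissipation. Its kinetic energy is specified by an increasing analytic law, defined for all momenta, that converts a momentum into a rotation about the same axis. The exponential map and the Cayley transform are examples. Stability is analyzed for exact measurements of a fixed set of beacons whose Wahba cost is a Morse function. With the Cayley law, the filter is explicit and obeys an exact energy balance. It is almost globally asymptotically stable for every motion of the body, every step size below the linear stability limit, and every positive dissipation gain different from the inertia. The main result is that no other law in the class has this property. For any other law, every small step size and all sufficiently weak dissipation, an open set of initial estimates is captured by a periodic orbit on which the attitude error turns forever. The proof rests on a rigidity theorem for twist maps with a cosine potential: if two resonant invariant curves persist as the gain varies, then the kinetic energy is that of the Cayley law.
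\end{abstract}

\section{Introduction}

A vehicle that navigates without external positioning has to reconstruct its pose, that is, its attitude and position, from on-board inertial and optical sensors. The initial estimate may be very poor, so the estimator should converge from almost every initial state. Since the sensors are sampled, this guarantee is needed for the recursion that is actually executed.

Almost globally convergent continuous-time observers on $\SO$ and $\SE$ are given in \cite{mahony,vasconcelos}, and a first-order discrete-time attitude observer in \cite{barrau}. In \cite{izadi14,izadi16}, Izadi and Sanyal obtain second-order estimators by treating Wahba's cost \cite{wahba} as a potential energy and applying the Lagrange-d'Alembert principle. Stability then follows from an energy balance, which is valid for every positive amount of dissipation. In \cite{bhatt22}, Bhatt, Sukumar and Sanyal point out that this proof does not survive discretization. They set out to derive both the estimator and its energy balance directly in discrete time (see also \cite{bhatt20}). Their filter is implicit, and they ask for an explicit one. Their energy balance is obtained by truncating an exponential, and the neglected terms matter when the dissipation is weak (Remark~\ref{rem:source}). The rigorous energy estimates for momentum methods on Lie groups in \cite{kong} restrict the step size in terms of the dissipation. Yet weak dissipation is what gives fast convergence when the measurement geometry is poorly conditioned (Remark~\ref{rem:polyak}). It is also a regime in which momentum methods can cycle \cite{goujaud}.

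In this paper we ask which discrete Lagrangians deliver the guarantee sought in \cite{bhatt22}. We keep the potential energy, the scalar inertia and the fixed beacons of that paper, and we analyze stability for exact measurements and a Morse potential. The rotational kinetic energy ranges over an infinite-dimensional class, indexed by analytic \emph{correction laws} (Definition~\ref{def:law}). Exactly one member of the class works. The Cayley law gives an explicit filter with an exact energy balance, and it is almost globally stable up to the linear stability limit (Theorem~\ref{thm:cayley}). Every other law, including the exponential map, has spurious attractors at all small step sizes once the dissipation is weak enough (Theorem~\ref{thm:main}). These attractors can be found with an arbitrarily small rotation per step, so they are not caused by aliasing.

Several ingredients come from discrete mechanics. The kinetic energy of the Cayley law appears in the discrete Lagrange top of Bobenko and Suris \cite{bobenko}. Without dissipation, the attitude error equation of the Cayley filter is Ragnisco's integrable discrete Neumann system \cite{ragnisco}, so the existence of conserved quantities in that case is known. That weak damping turns resonance islands into sinks is a familiar mechanism \cite{feudel}. Our main contribution is the converse statement, which rests on the rigidity result in Theorem~\ref{thm:rigid}. The closest results that we know are those of Suris \cite{suris} and of Arnaud, Massetti and Sorrentino \cite{arnaud}. Suris classifies maps of standard type that have a first integral of a prescribed form. In \cite{arnaud}, periodic invariant tori are shown to be destroyed by every non-constant potential, under analyticity and uniform twist conditions. These conditions hold for the exponential law, but fail for laws with a bounded correction angle, such as Cayley's. We assume neither a first integral nor uniform twist. We borrow the continuation argument of \cite{arnaud}, the ordering of minimizers from \cite{aubry83}, and the use of the large gain limit from \cite{aubry90}.

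Section~\ref{sec:2} fixes the notation and the measurement model, and Section~\ref{sec:3} introduces correction laws. The filter is derived in Section~\ref{sec:4}, and its stability for the Cayley law is proved in Section~\ref{sec:5}. Section~\ref{sec:6} contains the rigidity theorem, from which uniqueness is deduced in Section~\ref{sec:7}. Section~\ref{sec:8} concludes.

\section{Notation and Problem Formulation}\label{sec:2}

\subsection{Notation and Preliminaries}

For matrices of equal size, $\langle A,B\rangle:=\tr(A\T B)$. For $v\in\bR^3$, $v^\times$ is the matrix of $w\mapsto v\times w$, and $\vex$ is the inverse of $v\mapsto v^\times$. Thus
\begin{equation}\label{eq:vex}
\langle A,v^\times\rangle=v\T\vex(A-A\T).
\end{equation}
The rotation through $\theta$ about a unit vector $e$ is represented by the unit quaternions $\pm(\cos\frac\theta2,\ e\sin\frac\theta2)$, and vectors in $\bR^3$ are identified with imaginary quaternions. Elements of $\SE$ are written $g=(R,b)$, with $(R,b)(F,f)=(RF,b+Rf)$. The step size is $h>0$. A subscript $i$ refers to the $i$th sample, and a superscript $m$ marks a measured quantity. An equilibrium is \emph{almost globally asymptotically stable} if it is asymptotically stable and the complement of its domain of attraction has measure zero. That domain is then open and dense.

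\subsection{Pose measurement model}

We use the model of \cite{bhatt22}. The pose of the body is $g_i=(R_i,b_i)$. The columns of a matrix $D$ with three rows are known inertial vectors, namely reference directions and differences of beacon positions. The centroid of the beacons is $\bar p$. The sensors provide measurements $L_i^m$ and $\bar a_i^m$ of
\[
L_i=R_i\T D,\qquad \bar a_i=R_i\T(\bar p-b_i).
\]
The potential energy of an estimate $\hat g=(\hat R,\hat b)$ is
\begin{equation}\label{eq:pot}
\mathcal U_i(\hat g):=\frac12\big\langle D-\hat RL_i^m,(D-\hat RL_i^m)W\big\rangle+\frac\kappa2\,|\bar p-\hat R\bar a_i^m-\hat b|^2,
\end{equation}
where $W$ is symmetric positive definite and $\kappa>0$.

\section{Discretization of the Estimator Kinematics}\label{sec:3}

Write $g_{i+1}=g_i\,(F_i,f_i)$. The velocity sensors provide a measurement $(F_i^m,f_i^m)\in\SE$ of this increment. An estimator propagates its pose with the measured increment and then corrects it. The design choice that we study is how the corrective angular velocity is turned into a rotation.

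\begin{definition}\label{def:law}
A \emph{correction law} is an odd, real analytic function $\Theta:\bR\to\bR$ with $\Theta'>0$ and $\Theta'(0)=1$. It assigns to $\mu\in\bR^3$ the rotation
\[
\mathcal R_\Theta(\mu):=\exp\Big(\frac{\Theta(|\mu|)}{|\mu|}\,\mu^\times\Big).
\]
We set $\alpha:=\sup\Theta\in(0,\infty]$, and on $(-\alpha,\alpha)$ we define $P:=\Theta^{-1}$ and $T(s):=\int_0^sP$.
\end{definition}

The exponential map is $\Theta(\mu)=\mu$. Modified Rodrigues parameters give $4\arctan(\mu/4)$, and projecting $I+\mu^\times$ onto $\SO$ gives $\arctan\mu$. The \emph{Cayley law} is
\begin{equation}\label{eq:cay}
\Theta(\mu)=2\arctan\frac\mu2,\qquad \mathcal R_\Theta(\mu)=\big(I-\tfrac12\mu^\times\big)^{-1}\big(I+\tfrac12\mu^\times\big).
\end{equation}

As a position coordinate we use $\hat a_i:=\hat R_i\T(\bar p-\hat b_i)$, the estimated centroid in the body frame. The last term of \eqref{eq:pot} is then $\frac\kappa2|\hat a_i-\bar a_i^m|^2$. The true centroid obeys $\bar a_{i+1}=F_i\T(\bar a_i-f_i)$. Accordingly, the estimator kinematics are
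\begin{equation}\label{eq:kin}
\hat R_{i+1}=\mathcal R_\Theta(h\omega_{i+1})\,\hat R_iF_i^m,\qquad
\hat a_{i+1}=(F_i^m)\T(\hat a_i-f_i^m)+hv_{i+1},
\end{equation}
where $\omega_{i+1}$ and $v_{i+1}$ are the corrective velocities.

\section{Discrete-time estimators from the Lagrange-d'Alembert principle}\label{sec:4}

For a scalar inertia $m>0$, define the kinetic energy and the Lagrangian by
\[
\mathcal T(\omega,v):=\frac m{h^2}\,T\big(\Theta(h|\omega|)\big)+\frac m2|v|^2,\qquad
\mathscr L_i:=\mathcal T(\omega_{i+1},v_{i+1})-\mathcal U_i(\hat g_i).
\]
The rotational term is a function of the correction angle, and for every law it tends to $\frac m2|\omega|^2$ as $h\to0$. For the exponential law it is quadratic, as in \cite{bhatt22}. For the Cayley law it equals $\frac{2m}{h^2}\log(1+\frac14h^2|\omega|^2)$. Unlike \cite{bhatt22}, we measure the translational correction at the beacon centroid.

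Take variations $\delta\hat R_i=\Sigma_i^\times\hat R_i$ and $\delta\hat a_i=\eta_i$ that vanish at the ends of a time interval. With Rayleigh dissipation of gain $l>0$, the discrete Lagrange-d'Alembert principle \cite{marsden} reads
\begin{equation}\label{eq:LdA}
\delta\sum_ih\mathscr L_i-l\sum_i\big[(\omega_i+\omega_{i+1})\T\Sigma_i+(v_i+F_i^mv_{i+1})\T\eta_i\big]=0.
\end{equation}

\begin{proposition}\label{prop:filter}
Consider a sequence satisfying \eqref{eq:kin} in which no correction angle is a positive multiple of $2\pi$. It satisfies \eqref{eq:LdA} if and only if, at all interior samples,
\begin{equation}\label{eq:filter}
\begin{cases}
(m+l)\,\omega_{i+1}=(m-l)\,\omega_i-hS_i,\\
(m+l)\,F_i^mv_{i+1}=(m-l)\,v_i-h\kappa(\hat a_i-\bar a_i^m),
\end{cases}
\end{equation}
where $S_i:=\vex(\hat R_i\Gamma_i\T-\Gamma_i\hat R_i\T)$ and $\Gamma_i:=DW(L_i^m)\T$.
\end{proposition}

\begin{proof}
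The condition on the angles makes $\mathcal R_\Theta$ a local diffeomorphism at each $h\omega_i$, so $\Sigma_i$ and $\eta_i$ are unconstrained. Let $\mathcal R=\mathcal R_\Theta(h\omega_{i+1})$ have axis $e$ and angle $\theta$, so that $P(\theta)e=h\omega_{i+1}$. By \eqref{eq:kin}, $\delta\mathcal R\,\mathcal R\T=(\Sigma_{i+1}-\mathcal R\Sigma_i)^\times$. The component of this vector along $e$ is $\delta\theta$. Since $\mathcal R\T e=e$, we obtain $\delta\theta=e\T(\Sigma_{i+1}-\Sigma_i)$. Therefore
\[
h\,\delta\mathcal T(\omega_{i+1},v_{i+1})=m\,\omega_{i+1}\T(\Sigma_{i+1}-\Sigma_i)+m\,v_{i+1}\T\big(\eta_{i+1}-(F_i^m)\T\eta_i\big),
\]
and this also holds when $\omega_{i+1}=0$. The first term of \eqref{eq:pot} is a constant minus $\langle\Gamma_i,\hat R\rangle$. By \eqref{eq:vex}, $\delta\mathcal U_i=S_i\T\Sigma_i+\kappa(\hat a_i-\bar a_i^m)\T\eta_i$. The coefficients of $\Sigma_i$ and $\eta_i$ in \eqref{eq:LdA} now give \eqref{eq:filter}. \qed
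\end{proof}

Equations \eqref{eq:filter} and \eqref{eq:kin}, together with $\hat b_i=\bar p-\hat R_i\hat a_i$, form an explicit recursion that is defined for all states. We call it the \emph{$\Theta$-filter}.

\section{Almost global stability of the Cayley filter}\label{sec:5}

The following assumption is in force for the rest of the paper. It places no restriction on the motion of the body.

\begin{assumption}\label{ass}
The measurements $L_i^m$, $\bar a_i^m$, $F_i^m$ and $f_i^m$ are exact. The quantities $D$, $W$ and $\bar p$ do not depend on $i$, and $K:=DWD\T$ has three distinct eigenvalues.
\end{assumption}

Choose inertial axes $e_1,e_2,e_3$ in which $(\tr K)I-K=\mathrm{diag}(\lambda_1,\lambda_2,\lambda_3)$, with $0<\lambda_1<\lambda_2<\lambda_3$. Put $\lambda_0:=0$ and $\Lambda:=\mathrm{diag}(\lambda_0,\lambda_1,\lambda_2,\lambda_3)$. Define
\[
Q_i:=\hat R_iR_i\T,\qquad y_i:=R_i(\hat a_i-\bar a_i),\qquad w_i:=R_iv_i,\qquad \varphi_i:=(\omega_i,w_i).
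\]
Since $\hat g_ig_i^{-1}=(Q_i,(I-Q_i)\bar p-Q_iy_i)$, the pair $(Q_i,y_i)$ is a global coordinate for the pose error. We call $(Q,y,\varphi)=(I,0,0)$ the \emph{zero error state}.

\begin{lemma}\label{lem:error}
Let $U(Q):=\langle K,I-Q\rangle$, $S(Q):=\vex(QK-KQ\T)$ and $Z_i:=(S(Q_i),\kappa y_i)$. The errors of the $\Theta$-filter obey the autonomous system
\begin{equation}\label{eq:err}
\begin{cases}
(m+l)\,\varphi_{i+1}=(m-l)\,\varphi_i-hZ_i,\\
Q_{i+1}=\mathcal R_\Theta(h\omega_{i+1})\,Q_i,\qquad y_{i+1}=y_i+hw_{i+1}.
\end{cases}
\end{equation}
If $q$ is a quaternion of $Q$, then $U(Q)=2q\T\Lambda q$. The function $U$ has four critical points $Q^0=I,Q^1,Q^2,Q^3$. Its Hessian at $Q^j$, in exponential coordinates, has the eigenvalues $\lambda_n-\lambda_j$, $n\ne j$.
\end{lemma}

\begin{proof}
Exact measurements give $\Gamma_i=KR_i$, and hence $S_i=S(Q_i)$. Then \eqref{eq:err} follows from \eqref{eq:kin}, \eqref{eq:filter} and $R_{i+1}=R_iF_i$. If $Q$ has axis $e$ and angle $\theta$, Rodrigues' formula gives $U(Q)=(1-\cos\theta)(\tr K-e\T Ke)=2q\T\Lambda q$. The critical points of this quadratic form on the unit sphere are the coordinate axes. The Hessians follow because a rotation through $\theta$ moves $q$ through the angle $\theta/2$. \qed
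\end{proof}

\begin{theorem}\label{thm:cayley}
Let Assumption~\ref{ass} hold and let $\Theta$ be the Cayley law. Then
\[
V_i:=\frac m2|\varphi_i|^2+U(Q_i)+\frac\kappa2|y_i|^2-\frac h2Z_i\T\varphi_i
\]
satisfies the exact balance
\begin{equation}\label{eq:balance}
V_{i+1}-V_i=-\frac l2|\varphi_{i+1}+\varphi_i|^2 .
\end{equation}
Suppose that $l>0$, $l\ne m$ and
\begin{equation}\label{eq:step}
h^2\max(\lambda_3,\kappa)<4m.
\end{equation}
Then every solution converges to an equilibrium, and the zero error state is locally exponentially and almost globally asymptotically stable. If instead $h^2\max(\lambda_3,\kappa)>4m$, the zero error state is unstable for every correction law.
\end{theorem}

\begin{proof}
By \eqref{eq:cay}, $Q_{i+1}-Q_i=\frac h2\omega_{i+1}^\times(Q_i+Q_{i+1})$. Since $U$ is affine in $Q$, \eqref{eq:vex} gives
\[
U(Q_{i+1})-U(Q_i)=\frac h2\,\omega_{i+1}\T\big(S(Q_i)+S(Q_{i+1})\big).
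\]
The term $\frac\kappa2|y|^2$ satisfies the corresponding identity. The total potential energy therefore changes by $\frac h2\varphi_{i+1}\T(Z_i+Z_{i+1})$, and
\[
V_{i+1}-V_i=\frac12(\varphi_{i+1}+\varphi_i)\T\big[m(\varphi_{i+1}-\varphi_i)+hZ_i\big].
\]
The bracket equals $-l(\varphi_{i+1}+\varphi_i)$ by \eqref{eq:err}. This proves \eqref{eq:balance}.

Assume \eqref{eq:step}. The part of $V$ that involves $(y,w)$ is a positive definite quadratic form, and $S$ is bounded. Hence $V$ has compact sublevel sets. By the invariance principle \cite{lasalle}, the limit set of any solution consists of solutions with $\varphi_{i+1}=-\varphi_i$ for all $i$. Along these, $hZ_i=2m\varphi_i$, and so
\[
h(Z_{i+1}-Z_i)=4m\varphi_{i+1}.
\]
The translational part reads $h^2\kappa w_{i+1}=4mw_{i+1}$, which forces $w_{i+1}=0$. Suppose that $\omega_{i+1}\neq0$. Let $e$ be its direction, let $\theta=\Theta(h|\omega_{i+1}|)\le h|\omega_{i+1}|$, and put $u(t):=U(\exp(te^\times)Q_i)$. The function $u$ is a trigonometric polynomial of degree at most one with values in $[0,2\lambda_3]$, so $|u''|\le\lambda_3$. Hence
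\[
4m|\omega_{i+1}|=h\big(u'(\theta)-u'(0)\big)\le h^2\lambda_3|\omega_{i+1}|,
\]
which contradicts \eqref{eq:step}. The limit set thus consists of equilibria $(Q^j,0,0)$. There are finitely many of these, so every solution converges to one of them.

For any correction law, the linearization of \eqref{eq:err} at $(Q^j,0,0)$ splits into modes with characteristic polynomial
\begin{equation}\label{eq:char}
(m+l)z^2-(2m-h^2\sigma)z+(m-l),
\end{equation}
where $\sigma=\kappa$ or $\sigma=\lambda_n-\lambda_j$ with $n\ne j$. This polynomial equals $h^2\sigma$ at $z=1$ and $4m-h^2\sigma$ at $z=-1$. The product of its roots has modulus less than one. Both roots therefore lie in the open unit disc if $0<h^2\sigma<4m$. If $\sigma<0$ or $h^2\sigma>4m$, one root lies in the open disc and the other outside the closed disc. This proves the local statements. It also shows that under \eqref{eq:step} the equilibria with $j\ge1$ are hyperbolic saddles. For $l\ne m$ the map \eqref{eq:err} is a diffeomorphism. The points that converge to a hyperbolic saddle then form an immersed submanifold of positive codimension \cite{shub}, which has measure zero. \qed
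\end{proof}

\begin{remark}\label{rem:source}
The balance \eqref{eq:balance} has the form that is derived approximately in \cite{bhatt22}. For the filter of that paper the approximation cannot be removed. Take a body at rest at the beacon centroid, and absorb the gain $k_p$ used there into $W$. The attitude mode about $e_j$ then has the linearization
\[
\xi_{i+1}=\xi_i+\tfrac h2(\omega_i+\omega_{i+1}),\qquad (m+l)\omega_{i+1}=(m-l)\omega_i-h\lambda_j\xi_i.
\]
Its determinant is $(m-l+h^2\lambda_j/2)/(m+l)$, so it is unstable when $4l<h^2\lambda_j$.
\end{remark}

\begin{remark}\label{rem:polyak}
Put $\sigma_-=\min(\lambda_1,\kappa)$ and $\sigma_+=\max(\lambda_3,\kappa)$. Polyak's tuning \cite{polyak} is $m=h^2(\sigma_++\sigma_-)/4$, $l=h^2\sqrt{\sigma_+\sigma_-}/2$. It satisfies the hypotheses of Theorem~\ref{thm:cayley}. At the zero error state, all roots of \eqref{eq:char} then have modulus $(\sqrt{\sigma_+}-\sqrt{\sigma_-})/(\sqrt{\sigma_+}+\sqrt{\sigma_-})$. The Cayley filter thus attains this asymptotic convergence factor from almost every initial state. The ratio $l/m$ tends to zero as $\sigma_+/\sigma_-$ grows.
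\end{remark}

\section{Rigidity of the discrete-time kinetic energy}\label{sec:6}

All correction laws have the same linearization. We distinguish them through solutions that rotate about $e_1$. The set on which $Q=\exp((x+\pi)e_1^\times)$, $\omega\in\bR e_1$ and $y=w=0$ is invariant under \eqref{eq:err}, and on it $S(Q)=-\lambda_1\sin x\;e_1$. With $k:=h^2\lambda_1/m$ and $\gamma:=l/m$, the dynamics on this set are
\begin{equation}\label{eq:planar}
(1+\gamma)\mu_n-(1-\gamma)\mu_{n-1}=k\sin x_n,\qquad \mu_n:=P(x_{n+1}-x_n).
\end{equation}
This section concerns the case $\gamma=0$, which is the twist map
\begin{equation}\label{eq:EL}
\mu_n-\mu_{n-1}=k\sin x_n .
\end{equation}

Call an integer $N\ge3$ \emph{admissible} if $2\pi/N<\alpha$. An \emph{$N$-configuration} is a real sequence with $x_{n+N}=x_n+2\pi$ and $|x_{n+1}-x_n|<\alpha$. For real $k$ and $s$, define
\begin{align*}
A_k(x)&:=\sum_{n=0}^{N-1}\big[T(x_{n+1}-x_n)+k(1-\cos x_n)\big],\\
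E_N(k,s)&:=\inf\{A_k(x):x\text{ is an $N$-configuration with }x_0=s\}.
\end{align*}
The function $E_N$ is continuous and $2\pi$-periodic in $s$. Let $\mathcal K_N$ be the set of $k$ for which $E_N(k,\cdot)$ is constant. It is closed and contains $0$.

\begin{lemma}\label{lem:min}
Let $N$ be admissible.
\begin{enumerate}
\item[(i)] The infimum $E_N(k,s)$ is attained. Every minimizer satisfies \eqref{eq:EL} for $1\le n\le N-1$, and $|\mu_n-P(2\pi/N)|\le N|k|$ for all $n$.
\item[(ii)] If $k\in\mathcal K_N$, then for each $s$ the minimizer is unique, is strictly increasing, and satisfies \eqref{eq:EL} for all $n$.
\item[(iii)] Either $\mathcal K_N=\bR$, or $\mathcal K_N$ has no accumulation point.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) If $\alpha=\infty$, the action is coercive. If $\alpha<\infty$, extend $T$ to $\pm\alpha$ by its limit, which may be infinite, and minimize over the resulting compact set. No minimizer has an increment equal to $\pm\alpha$. Otherwise, moving towards the equally spaced configuration would give the action the derivative $-\infty$, because $|P|\to\infty$ at $\pm\alpha$. So minimizers exist and are critical with respect to $x_1,\dots,x_{N-1}$, which is \eqref{eq:EL}. Any two of the $\mu_n$ then differ by at most $N|k|$. The increments have mean $2\pi/N$, so $P(2\pi/N)$ lies between two of the $\mu_n$.

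(ii) If $k\in\mathcal K_N$, these minimizers minimize $A_k$ among all $N$-configurations. They therefore satisfy \eqref{eq:EL} for all $n$. Written as
\[
P(x_{n+1}-x_n)+P(x_{n-1}-x_n)=k\sin x_n,
\]
this equation is strictly increasing in $x_{n\pm1}$. Hence two ordered solutions that agree at one index agree everywhere. For two minimizers $x$ and $x'$, convexity of $T$ gives
\[
A_k(\min(x,x'))+A_k(\max(x,x'))\le A_k(x)+A_k(x'),
\]
so $\min(x,x')$ is a minimizer too. Comparing it with $x$ and with $x'$ shows that these are equal or strictly ordered. This gives uniqueness. Comparing $(x_n)$ with $(x_{n+1})$ gives $x_{n+1}>x_n$.

(iii) Let $k_*\in\mathcal K_N$. At a minimizer the Hessian
\[
\mathcal H(\xi)=\sum_{n=0}^{N-1}\big[c_n(\xi_{n+1}-\xi_n)^2+k_*\cos x_n\,\xi_n^2\big],\qquad c_n:=P'(x_{n+1}-x_n)>0,
\]
is nonnegative on $N$-periodic sequences. Suppose that $\xi_0=0$ and $\mathcal H(\xi)=0$. Since $\mathcal H(|\xi|)\le\mathcal H(\xi)$, the sequence $|\xi|$ lies in the kernel of $\mathcal H$. At an index where $\xi_n=0$, this says $c_n|\xi_{n+1}|+c_{n-1}|\xi_{n-1}|=0$. Thus $\xi=0$.

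The minimizer with $x_0=s$ is therefore unique and nondegenerate. By the bound in (i), minimizers for nearby $(k,s)$ are close to it, and the implicit function theorem shows that they depend analytically on $(k,s)$. By periodicity in $s$, $E_N$ is analytic on a strip $|k-k_*|<\epsilon$. If $k_*$ is an accumulation point of $\mathcal K_N$, then $\partial_sE_N$ vanishes on the whole strip. The set of accumulation points is thus open as well as closed. \qed
\end{proof}

Call an admissible period $N$ \emph{flat} if $\mathcal K_N=\bR$. For a flat period, \eqref{eq:EL} has at every gain an invariant curve that consists of $N$-periodic points. The estimator only involves small $k$, but part (iii) allows us to study flat periods as $k\to\infty$. In that limit some points of a minimizer collect near multiples of $2\pi$. The next lemma describes them.

Put $\delta:=1/k$, and fix a compact interval $J\subset(-\alpha,\alpha)$ containing $0$. For $\rho\ge1$ and $u,t\in J$, consider
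\begin{equation}\label{eq:block}
\sin z_n=\delta\big[P(z_{n+1}-z_n)-P(z_n-z_{n-1})\big],\qquad 1\le n\le\rho,
\end{equation}
with $z_0=u$ and $z_{\rho+1}=t$. For small $\delta$, the implicit function theorem gives a unique solution $(z_1,\dots,z_\rho)$ in a fixed neighborhood of $0$, and this solution is $O(\delta)$. Its action is
\[
B_\rho(u,t):=\sum_{n=0}^{\rho}T(z_{n+1}-z_n)+k\sum_{n=1}^\rho(1-\cos z_n).
\]

\begin{lemma}\label{lem:block}
If $1\le\rho<\rho'$, then, uniformly for $u,t\in J$,
\[
B_\rho(u,t)-B_{\rho'}(u,t)=-\delta^\rho P(u)P(t)+O(\delta^{\rho+1}).
\]
\end{lemma}

\begin{proof}
The Jacobian of \eqref{eq:block} with respect to $(z_1,\dots,z_\rho)$ is tridiagonal and equal to $I+O(\delta)$. Its off-diagonal entries are $-\delta P'(z_{n+1}-z_n)=-\delta+O(\delta^2)$. By Cramer's rule, the $(1,\rho)$ and $(\rho,1)$ entries of its inverse are $\delta^{\rho-1}(1+O(\delta))$. Hence
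\[
\partial_tz_1=\delta^\rho P'(t)+O(\delta^{\rho+1}),\qquad \partial_uz_\rho=O(\delta^\rho).
\]
Equations \eqref{eq:block} say that the action is critical, so $\partial_uB_\rho=-P(z_1-u)$. Since $P'$ is even, the difference $B:=B_\rho-B_{\rho'}$ satisfies
\[
\partial_t\partial_uB=-\delta^\rho P'(u)P'(t)+O(\delta^{\rho+1}).
\]

Now let $t=0$. Then $z_\rho=O(\delta^\rho)$, because $z_\rho$ vanishes at $u=0$. Padded with zeros, $(z_1,\dots,z_\rho)$ solves the system of length $\rho'$ up to a residual $O(\delta^{\rho+1})$. It therefore differs from the solution of that system by $O(\delta^{\rho+1})$. So $\partial_uB(u,0)=O(\delta^{\rho+1})$, and by symmetry $\partial_tB(0,t)=O(\delta^{\rho+1})$. Since $B(0,0)=0$, integration gives the claim. \qed
\end{proof}

We can now prove the rigidity theorem.

\begin{theorem}\label{thm:rigid}
A correction law with two different flat periods is the Cayley law.
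\end{theorem}

\begin{proof}
\emph{Step 1: the shape of minimizers as $k\to\infty$.}
Let $N$ be flat and $s\in(0,\pi)$. Index the minimizer through $s$ so that $0\le x_0<\dots<x_{N-1}<2\pi$. By \eqref{eq:EL}, the sequence $\mu_{-1},\dots,\mu_{N-1}$ first rises and then falls back to $\mu_{N-1}=\mu_{-1}$. So $\mu_{-1}$ is its least term, and $0<\mu_{-1}\le P(2\pi/N)$. It follows that
\begin{equation}\label{eq:sums}
\frac{\mu_n}k=\sum_{i=0}^n\sin x_i+O(\delta),\qquad \sum_{i=0}^{N-1}\sin x_i=0 .
\end{equation}

Take a sequence $k\to\infty$ along which all the $x_n$ converge. Let $\bar x_1\le\dots\le\bar x_r$ be the limits that lie in $(0,2\pi)$, listed with multiplicity. One of them is $s$, and their sines add up to zero. Hence $\bar x_1<\pi<\bar x_r$, and $\sum_{i\le n}\sin\bar x_i>0$ for $1\le n<r$. By \eqref{eq:sums} the corresponding momenta tend to infinity, so the corresponding increments tend to $\alpha$. Thus $\alpha<2\pi$, $\bar x_n=\bar x_1+(n-1)\alpha$, and
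\[
0=\sum_{n=1}^r\sin\bar x_n=\frac{\sin(r\alpha/2)}{\sin(\alpha/2)}\,\sin\frac{\bar x_1+\bar x_r}2 .
\]
Since $r\alpha\le2(r-1)\alpha<4\pi$, either $r\alpha=2\pi$ or $\bar x_1+\bar x_r=2\pi$. The second case requires $s\in\pi+\frac\alpha2\mathbb Z$. Choosing $s$ outside this set, we conclude that
\[
\alpha=2\pi/j\quad\text{for an integer }j\ge2 .
\]

Now take any $s\in(0,\alpha)$. Then $\bar x_1=s$, and $r=j$ in both cases, since in the second one $2s=(j-r+1)\alpha$. The limit therefore does not depend on the sequence of gains. From here on we index the minimizer so that $x_1=s$. We have shown that, as $k\to\infty$,
\begin{equation}\label{eq:shape}
x_n\to s+(n-1)\alpha\quad(1\le n\le j),\qquad x_n\to2\pi\quad(j<n\le N).
\end{equation}
Admissibility gives $N>j$. For large $k$, the numbers $z_n=x_{j+n}-2\pi$ are therefore the solution of \eqref{eq:block} with $\rho=N-j$, $t=s$, and $u=x_j-2\pi\to s-\alpha$.

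\emph{Step 2: a product relation.}
Let $N<N'$ be flat, and put $\rho=N-j$ and $\rho'=N'-j$. Let $u$ and $u'$ be the values of $x_j-2\pi$ for the two minimizers through $s$. In the first minimizer, replace the block of length $\rho$ by the solution of \eqref{eq:block} of length $\rho'$ with the same end points. The result is an $N'$-configuration through $s$. This comparison and the reverse one give
\[
(B_\rho-B_{\rho'})(u,s)\le E_N(k,s)-E_{N'}(k,s)\le(B_\rho-B_{\rho'})(u',s).
\]
By Lemma~\ref{lem:block}, $k^\rho(E_N-E_{N'})\to P(\alpha-s)P(s)$. The left side does not depend on $s$. Hence there is a constant $C>0$ with
\begin{equation}\label{eq:product}
P(s)\,P(\alpha-s)=C,\qquad 0<s<\alpha .
\end{equation}
Equivalently, $\alpha-\Theta(\mu)=\Theta(C/\mu)$ for $\mu>0$. This determines the behavior of the law at infinity:
\begin{equation}\label{eq:tail}
\alpha-\Theta(\mu)=C/\mu+O(\mu^{-3}),\qquad\mu\to\infty .
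\end{equation}

\emph{Step 3: a difference relation.}
For $1\le n<j$ we have $\mu_n/k\to\chi_n(s)$, where
\[
\chi_n(s):=\sum_{i=1}^n\sin\big(s+(i-1)\alpha\big)=\frac{\sin(n\pi/j)}{\sin(\pi/j)}\,\sin\Big(s+\frac{(n-1)\pi}j\Big).
\]
Let $\epsilon_n:=\alpha-(x_{n+1}-x_n)$. By \eqref{eq:tail}, $k\epsilon_n\to C/\chi_n(s)$. Summing \eqref{eq:EL} gives
\begin{equation}\label{eq:sumEL}
\mu_j-\mu_0=k\sum_{i=1}^j\sin\Big(\bar x_i-\sum_{n=1}^{i-1}\epsilon_n\Big).
\end{equation}
The sines of $\bar x_1,\dots,\bar x_j$ add up to zero, and so do their cosines. Thus $-\sum_{i>n}\cos\bar x_i=\chi_n'(s)$, and the right side of \eqref{eq:sumEL} tends to $C\sum_{n<j}\chi_n'/\chi_n$. With \eqref{eq:shape}, this yields
\begin{equation}\label{eq:difference}
P(\alpha-s)-P(s)=C\sum_{n=0}^{j-2}\cot\Big(s+\frac{n\pi}j\Big).
\end{equation}
Let $s\to0$. Since $P(s)=s+O(s^3)$, the left side is $C/s+O(s)$ by \eqref{eq:product}. The right side is $C/s+C\cot(\pi/j)+O(s)$, because $\sum_{n=1}^{j-1}\cot(n\pi/j)=0$. Hence $j=2$ and $\alpha=\pi$.

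Write $\tilde P(s):=P(\pi-s)$. We now know that $P\tilde P=C$ and $\tilde P-P=C\cot s$ on $(0,\pi)$. Therefore
\begin{equation}\label{eq:family}
P=\frac{Y-C\cos s}{2\sin s},\qquad \tilde P=\frac{Y+C\cos s}{2\sin s},\qquad Y:=\sqrt{C^2\cos^2s+4C\sin^2s}.
\end{equation}

\emph{Step 4: the constant.}
We expand \eqref{eq:sumEL} to the next order for the period $N'$, for which $\rho'\ge2$. Below, $P$, $\tilde P$ and their derivatives are evaluated at $s$. The last and first equations of \eqref{eq:block} give $x_0=\delta P+O(\delta^2)$ and $x_3=2\pi-\delta\tilde P+O(\delta^2)$. From $\mu_1=\mu_0+k\sin s$ and \eqref{eq:tail},
\[
\epsilon_1=\frac{C\delta}{\sin s}-\frac{CP\delta^2}{\sin^2s}+O(\delta^3).
\]
Since $x_1=s$ and $x_2=s+\pi-\epsilon_1$, we obtain
\begin{align*}
\mu_0&=P-\delta PP'+O(\delta^2),\\
\mu_2&=\tilde P+\delta\tilde P'\Big(\tilde P-\frac C{\sin s}\Big)+O(\delta^2),\\
k\big(\sin s-\sin(s-\epsilon_1)\big)&=C\cot s+\delta\Big(\frac{C^2}{2\sin s}-\frac{CP\cos s}{\sin^2s}\Big)+O(\delta^2).
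\end{align*}
By \eqref{eq:sumEL}, the last line equals $\mu_2-\mu_0$. The terms of order $\delta$ give
\begin{equation}\label{eq:next}
PP'+\tilde P\tilde P'-\frac{C\tilde P'}{\sin s}-\frac{C^2}{2\sin s}+\frac{CP\cos s}{\sin^2s}=0 .
\end{equation}
From \eqref{eq:family},
\[
PP'+\tilde P\tilde P'=-\frac{C^2\cos s}{\sin^3s},\qquad \tilde P'=-\frac{C\,(Y+C\cos s)}{2Y\sin^2s}.
\]
Substitution turns \eqref{eq:next} into
\[
\frac{C\cos s\,(Y-C)^2}{2Y\sin^3s}=0 .
\]
So $Y=C$ for $s\ne\pi/2$, which means $C=4$. Then \eqref{eq:family} gives $P(s)=2\tan(s/2)$, and $\Theta$ is the Cayley law. \qed
\end{proof}

\begin{remark}
One flat period is not enough. Take $P(s)=\tan(s/2)+\frac12\sin s$ on $(-\pi,\pi)$ and $N=3$, and write $\Delta_n=x_{n+1}-x_n$. The three numbers $\tan(\Delta_n/2)$ have equal sum and product. They are thus the roots of a cubic $(1+t^2)(t-c)+c't$, which makes the points $(\sin\Delta_n,P(\Delta_n))$ collinear. Together with the identity $\sum_{n=0}^2\sin\Delta_{n+1}\sin x_n=0$, this gives
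\[
\sum_{n=0}^2\sin\Delta_{n+1}\,(\mu_n-\mu_{n-1}-k\sin x_n)=0 .
\]
For small $k$, equation \eqref{eq:EL} at $n=1,2$ therefore implies it at $n=0$. So $\partial_sE_3=0$ for small $k$, and the period $3$ is flat.
\end{remark}

\section{Uniqueness of the almost globally stable pose estimator}\label{sec:7}

We return to the dissipative system. A period that is not flat produces an orbit that attracts in the full twelve-dimensional error space.

\begin{lemma}\label{lem:sink}
Let Assumption~\ref{ass} hold, fix $m>0$, and let $N$ be admissible and not flat. There is $h_N>0$ with the following property. For each $h\in(0,h_N)$ and all sufficiently small $l>0$, the system \eqref{eq:err} has an exponentially stable orbit of period $N$, along which $Q_i$ makes one full turn about $e_1$ per period.
\end{lemma}

\begin{proof}
\emph{Existence.}
For $(k,\gamma)$ near $(0,0)$ and any $s$, solve \eqref{eq:planar} for $1\le n\le N-1$ with $x_0=s$ and $x_N=s+2\pi$. At $k=\gamma=0$ the equally spaced configuration is a solution. The Jacobian there is a nonzero multiple of the discrete Dirichlet Laplacian. So there is an analytic branch of solutions, uniformly in $s$. It gives a periodic orbit exactly when
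\[
G(s,k,\gamma):=(1-\gamma)\mu_{N-1}-(1+\gamma)\mu_0+k\sin s
\]
vanishes. By Lemma~\ref{lem:min}(i), at $\gamma=0$ this branch is the minimizer, so $G(s,k,0)=\partial_sE_N(k,s)$. Adding the equations for $1\le n\le N-1$ shows that
\[
G=k\sum_{n=0}^{N-1}\sin x_n-2\gamma\sum_{n=0}^{N-1}\mu_n .
\]
Hence $G=0$ and $\partial_\gamma G=-2NP(2\pi/N)<0$ at $k=\gamma=0$. For small $k$, the zeros of $G$ therefore form an analytic periodic graph $\gamma=\gamma_k(s)$, and $\gamma_k(s)$ has the sign of $\partial_sE_N(k,s)$.

By Lemma~\ref{lem:min}(iii), $E_N(k,\cdot)$ is not constant for small $k>0$. So $\gamma_k$ takes both signs. Let $s_*$ be the right end point of a maximal interval on which $\gamma_k>0$. By analyticity, $\gamma_k'<0$ just to the left of $s_*$. For every small $\gamma>0$ we thus obtain a periodic orbit with
\begin{equation}\label{eq:sign}
\partial_sG=-\gamma_k'(s)\,\partial_\gamma G<0 .
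\end{equation}
As $\gamma\to0$, it converges to the undamped orbit through $s_*$. Put $\beta:=(1-\gamma)/(1+\gamma)$.

\emph{Stability among rotations about $e_1$.}
With $c_n=P'(x_{n+1}-x_n)$, the linearization of \eqref{eq:planar} is
\begin{equation}\label{eq:jacobi}
(1+\gamma)c_n(\xi_{n+1}-\xi_n)-(1-\gamma)c_{n-1}(\xi_n-\xi_{n-1})=k\cos x_n\,\xi_n .
\end{equation}
Let $M$ be the matrix that maps $(\xi_0,\xi_1)$ to $(\xi_N,\xi_{N+1})$. Then $\det M=\beta^N\in(0,1)$. At $k=\gamma=0$ we have $M_{12}=N$ and $\tr M=2$, so both are positive for small $k$ and $\gamma$.

Consider the solution $\xi_n=\partial_sx_n$, extended to $n=N+1$ by \eqref{eq:jacobi}. It has $\xi_0=\xi_N=1$ and $\partial_sG=(1+\gamma)c_0(\xi_{N+1}-\xi_1)$. Applying $M-I$ to the vectors $(1,\xi_1)$ and $(0,1)$, and using \eqref{eq:sign}, we get
\[
\det(M-I)=-M_{12}(\xi_{N+1}-\xi_1)>0 .
\]
Thus $0<\tr M<1+\det M$, and both eigenvalues of $M$ lie in the open unit disc.

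\emph{Stability in the other directions.}
Take any solution of \eqref{eq:err} near the orbit. Let $\Delta_n=\Theta(h|\omega_{n+1}|)$, which is close to $2\pi/N$. Choose quaternions $q_n$ of $Q_n$ with
\[
q_{n+1}=\Big(\cos\frac{\Delta_n}2+\frac{\omega_{n+1}}{|\omega_{n+1}|}\sin\frac{\Delta_n}2\Big)q_n .
\]
The pair $(q_{n-1},q_n)$ is a local coordinate for $(Q_n,\omega_n)$. Put $\psi_n:=P(\Delta_n)/\sin(\Delta_n/2)$, and let $\Pi_n$ be the orthogonal projection of $\bR^4$ onto $q_n^\perp$. Then
\[
h\omega_{n+1}q_n=\psi_n\Pi_nq_{n+1},\quad h\omega_nq_n=-\psi_{n-1}\Pi_nq_{n-1},\quad S(Q_n)q_n=2\Pi_n\Lambda q_n .
\]
The last identity follows by varying $U=2q\T\Lambda q$ in the direction $\frac12\Sigma q$. The attitude part of \eqref{eq:err} thus becomes
\begin{equation}\label{eq:neumann}
(1+\gamma)\psi_nq_{n+1}+(1-\gamma)\psi_{n-1}q_{n-1}=\Big(\nu_nI-\frac{2h^2}m\Lambda\Big)q_n,
\end{equation}
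where the scalar $\nu_n$ is found by taking the inner product with $q_n$.

On the periodic orbit, $q_{n+N}=-q_n$, the coefficients $\psi_n$ and $\nu_n$ are $N$-periodic, and the last two components of $q_n$ vanish. The variations of these two components therefore obey the scalar equations
\begin{equation}\label{eq:hill}
(1+\gamma)\psi_n\zeta_{n+1}+(1-\gamma)\psi_{n-1}\zeta_{n-1}=(\nu_n-2\sigma)\zeta_n
\end{equation}
with $\sigma=k_2$ and $\sigma=k_3$, where $k_j:=h^2\lambda_j/m$. Let $M_\sigma$ be the monodromy matrix of \eqref{eq:hill}. Its determinant is $\beta^N$.

Consider first the undamped orbit through $s_*$. By \eqref{eq:neumann}, the first two components of $q_n$ are nonzero antiperiodic solutions of \eqref{eq:hill}, for $\sigma=0$ and $\sigma=k_1$ respectively. Hence $\tr M_0=\tr M_{k_1}=-2$. As $h\to0$, we have $\psi_n\to\psi:=P(2\pi/N)/\sin(\pi/N)$ and $\nu_n\to2\psi\cos(\pi/N)$. The polynomial $\sigma\mapsto\tr M_\sigma$ then converges coefficientwise to
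\[
2\,\mathsf T_N\big(\cos(\pi/N)-\sigma/\psi\big),
\]
where $\mathsf T_N$ is the Chebyshev polynomial. At $\cos(\pi/N)$ we have $\mathsf T_N=-1$ and $\mathsf T_N''=N^2/\sin^2(\pi/N)$. For small $h$, the function $\tr M_\sigma$ is therefore negative and strictly convex on $[0,k_3]$. Since $0<k_1<k_2<k_3$, it follows that
\[
-2<\tr M_{k_j}<0,\qquad j=2,3 .
\]
So $M_{k_2}$ and $M_{k_3}$ have non-real eigenvalues. This persists for small $\gamma>0$, and the eigenvalues then have modulus $\beta^{N/2}<1$.

The derivative of the attitude dynamics over one period is block triangular, with diagonal blocks conjugate to $M$, $-M_{k_2}$ and $-M_{k_3}$. The translational part of \eqref{eq:err} is decoupled, and by \eqref{eq:char} it is exponentially stable when $h^2\kappa<4m$. All multipliers of the orbit thus lie in the open unit disc. \qed
\end{proof}

We now arrive at the main result.

\begin{theorem}\label{thm:main}
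Let Assumption~\ref{ass} hold and fix $m,\kappa>0$. For a correction law $\Theta$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $\Theta$ is the Cayley law.
\item[(b)] The zero error state of the $\Theta$-filter is almost globally asymptotically stable for all $h$ satisfying \eqref{eq:step} and all $l>0$ with $l\ne m$.
\item[(c)] There are arbitrarily small step sizes $h$, for each of which there are arbitrarily small $l>0$ such that the zero error state has a dense domain of attraction.
\end{enumerate}
If $\Theta$ is not the Cayley law, then every admissible period $N$, with at most one exception, has the following property. For all sufficiently small $h$, and all $l>0$ below a threshold that depends on $h$ and $N$, the $\Theta$-filter has an exponentially stable error orbit of period $N$, on which the attitude error makes a full turn in each period.
\end{theorem}

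\begin{proof}
Theorem~\ref{thm:cayley} shows that (a) implies (b), and (b) clearly implies (c). Suppose that $\Theta$ is not the Cayley law. By Theorem~\ref{thm:rigid}, at most one of its infinitely many admissible periods is flat. Lemma~\ref{lem:sink} applies to all the others, which proves the last statement. The basin of any of these orbits is a nonempty open set, disjoint from the domain of attraction of the zero error state. So (c) fails. \qed
\end{proof}

In particular, for any law other than Cayley's, arbitrarily many spurious attractors coexist when first $h$ and then $l$ are taken small enough.

\begin{remark}\label{rem:MV}
The Moser-Veselov kinetic energy \cite{moser} with scalar inertia corresponds to $P=\sin$. It lies outside Definition~\ref{def:law}, because $\arcsin$ is not defined for all momenta. It has spurious attractors as well. The proof of Lemma~\ref{lem:sink} needs only that $P$ is analytic near $2\pi/N$ with $P,P'>0$ there, and that $G(\cdot,k,0)\not\equiv0$ for small $k>0$. The action along the analytic branch then takes the place of $E_N$.

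Take $N=6$ and $\gamma=0$. There is an odd solution of \eqref{eq:EL} with $x_0=0$ and $x_3=\pi$. Its first three increments are the angles opposite the sides $1-k$, $1-k^2$ and $1+k$ of a triangle. Their cosines $c_0,c_1,c_2$ are rational functions of $k$. If $G(\cdot,k,0)\equiv0$, then $\partial_sx_n$ is a nonzero even periodic solution of \eqref{eq:jacobi}. This forces
\[
\det\begin{pmatrix}
c_0+k/2&-c_0&0&0\\
-c_0&(1+k)c_0+c_1&-c_1&0\\
0&-c_1&c_1+(1-k)c_2&-c_2\\
0&0&-c_2&c_2-k/2
\end{pmatrix}=0 .
\]
At $k=2$ the rational functions take the values $(c_0,c_1,c_2)=(-\frac{17}{18},-\frac16,\frac16)$, and the determinant is $-64/243$. The determinant is thus a nonzero rational function, and it does not vanish for small $k>0$. The conclusion of Lemma~\ref{lem:sink} therefore holds with $N=6$.
\end{remark}

\section{Conclusions}\label{sec:8}

We have classified the discrete-time Lagrange-d'Alembert pose estimators with scalar inertia, the potential \eqref{eq:pot} and an analytic correction law that remain almost globally stable under arbitrarily weak dissipation. The Cayley law gives an explicit filter with an exact energy balance, stable almost globally up to the linear step size limit. Every other law loses the guarantee at all small step sizes, because it destroys all but at most one of the resonant curves of rotation number $1/N$, $N\ge3$.

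The analysis assumes exact measurements and fixed beacons. We have not estimated the dissipation thresholds in Theorem~\ref{thm:main}. They may be very small, and the theorem does not say that other laws fail at moderate dissipation. Estimating these thresholds is a natural next step. So is extending the classification to laws that are only smooth, to non-scalar inertia, and to other quadratures of the potential energy.

\end{document}
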